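# A Short Proof that Bipath-Consistency Separates $\widehat{\mathcal H}_8$ from DIR49

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological and directional constraints on plane regions may be satisfiable separately but not jointly. Li and Cohn proved that enforcing bipath-consistency removes this possibility, provided that the topological constraints come from the subclass $\widehat{\mathcal H}_8$ of RCC8 and the directional constraints from the subalgebra DIR49 of the Rectangle Algebra. Regions are bounded and need not be connected.

This paper gives a short, self-contained proof of their theorem. We enlarge the rectangles of a directional solution by a common amount. Inside them we define regions, by one formula, that are in contact, overlap or contain one another exactly when the topological network forces them to. The proof uses no composition table, no table of interactions between the calculi, and no earlier result on refining or solving networks. It also covers the subclass $\mathcal Q_8$.

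## 1 Introduction

Since Allen's work on temporal intervals [1], many calculi have been designed for describing time and space without numerical data. Each usually treats one kind of information. The RCC8 algebra [11] says whether regions touch, overlap or contain one another. The Rectangle Algebra [2], applied to minimum bounding rectangles, says in which direction one region lies from another.

A description that uses both calculi raises the *joint satisfaction problem*: do a topological network and a directional network have a common solution? Solving each network is not enough. For example, a region cannot be part of another and also lie to its west. The algorithm BIPATH-CONSISTENCY of Gerevini and Renz [5] passes such information between the networks in cubic time.

The main theorem of Li and Cohn [9, Theorems 6.3 and 6.4] identifies a large case in which this exchange suffices. Let the topological constraints be in the maximal tractable subclass $\widehat{\mathcal H}_8$, and the directional constraints in the algebra DIR49. Then the joint network is satisfiable if and only if the two networks returned by the algorithm are independently satisfiable. Their proof refines each network to a basic one, checks that the refinements agree, and then constructs regions.

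We show that the refinement stage can be omitted. The key observation is that regions can be built directly from *any* path-consistent RCC8 network so that contact, overlap, inclusion and interior inclusion hold only where the constraints force them (Theorem 4.1). The defining conditions of $\widehat{\mathcal H}_8$ then show at once that these regions are a solution. Their bounding rectangles can be prescribed, and suitable ones are obtained from a directional solution by moving all right and upper sides slightly outwards. The construction adapts devices from [7, 9, 12], as detailed in Section 6.

Section 2 fixes the definitions. Section 3 proves two facts about forced relations, and Section 4 proves the separation theorem. Section 5 considers other classes of constraints. Section 6 compares the proof with earlier work, and Section 7 concludes. Results of [9] are numbered as in its arXiv version.

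## 2 Qualitative Calculi

### 2.1 Basic Notions

A *region* is a nonempty bounded subset $a$ of the plane that is the closure of its interior $a^\circ$. A finite union of regions is a region. Each calculus below partitions the pairs of regions into *basic* relations, and its relations are the unions of these. We write $\alpha^\sim$ for the converse of $\alpha$. The *weak composition* $\alpha\circ_w\beta$ is the least relation of the calculus containing the ordinary composition $\alpha\circ\beta$.

In a *network* $\{v_i\gamma_{ij}v_j\}_{i,j=1}^n$ we have $\gamma_{ji}=\gamma_{ij}^\sim$, and $\gamma_{ii}$ is the basic relation between a region and itself. A *solution* consists of regions $a_1,\dots,a_n$ with $(a_i,a_j)\in\gamma_{ij}$ for all $i,j$. Networks with the same solutions are *equivalent*. A network $\{v_i\gamma'_{ij}v_j\}$ *refines* $\{v_i\gamma_{ij}v_j\}$ if $\gamma'_{ij}\subseteq\gamma_{ij}$ for all $i,j$.

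A network is *path-consistent* if it is a successful output of the path-consistency algorithm, that is, if
$$\varnothing\neq\gamma_{ik}\subseteq\gamma_{ij}\circ_w\gamma_{jk}\qquad\text{for all } i,j,k.$$

### 2.2 RCC8 Algebra

RCC8 is generated by the following four relations and their converses:
$$a\,\mathbf C\,b \iff a\cap b\ne\varnothing,\qquad a\,\mathbf O\,b\iff a^\circ\cap b^\circ\ne\varnothing,$$
$$a\,\mathbf P\,b\iff a\subseteq b,\qquad a\,\mathbf{NTPP}\,b\iff a\subseteq b^\circ .$$
We have $\mathbf{NTPP}\subseteq\mathbf P\subseteq\mathbf O\subseteq\mathbf C$, and $\mathbf{NTPP}$ is irreflexive because no region is open. The eight basic relations are the complement $\mathbf{DC}$ of $\mathbf C$,
$$\mathbf{EC}=\mathbf C\setminus\mathbf O,\quad \mathbf{PO}=\mathbf O\setminus(\mathbf P\cup\mathbf P^\sim),\quad \mathbf{EQ}=\mathbf P\cap\mathbf P^\sim,\quad \mathbf{TPP}=\mathbf P\setminus(\mathbf{EQ}\cup\mathbf{NTPP}),$$
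and $\mathbf{NTPP}$, $\mathbf{TPP}^\sim$, $\mathbf{NTPP}^\sim$. Put $\mathbf{PP}=\mathbf{TPP}\cup\mathbf{NTPP}$.

The class $\widehat{\mathcal H}_8$ ([13, 14]; see also [3, Table 3]) consists of the relations $\theta$ satisfying two conditions.

- **(H1)** If $\theta$ meets both $\mathbf{PP}$ and $\mathbf{PP}^\sim$, then $\mathbf{PO}\subseteq\theta$.
- **(H2)** If $\mathbf{NTPP}\cup\mathbf{EQ}\subseteq\theta$, then $\mathbf{TPP}\subseteq\theta$. The same holds for $\theta^\sim$.

### 2.3 The Direction Calculi ERA and DIR49

The basic relation between intervals $[x^-,x^+]$ and $[y^-,y^+]$ records the order of their endpoints. It is $\mathsf{eq}$ (equality), one of the following, or one of their converses.

| Relation | Meaning | Relation | Meaning |
|---|---|---|---|
| $\mathsf b$ | $x^+<y^-$ | $\mathsf s$ | $x^-=y^-<x^+<y^+$ |
| $\mathsf m$ | $x^+=y^-$ | $\mathsf d$ | $y^-<x^-<x^+<y^+$ |
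| $\mathsf o$ | $x^-<y^-<x^+<y^+$ | $\mathsf f$ | $y^-<x^-<x^+=y^+$ |

Rectangles are closed, nondegenerate and parallel to the axes. The least rectangle containing a region $a$ is $\mathsf{MBR}(a)$. Regions $a,b$ are in the relation $\alpha\otimes\beta$ if the $x$-projections of $\mathsf{MBR}(a)$ and $\mathsf{MBR}(b)$ are related by $\alpha$, and their $y$-projections by $\beta$.

The *Extended Rectangle Algebra* ERA is generated by all these products. Its subalgebra DIR49 is generated by the 49 products of the seven relations [6]
$$\mathsf b,\quad \mathsf m\cup\mathsf o,\quad \mathsf s\cup\mathsf d\cup\mathsf f,\quad \mathsf{eq},\quad (\mathsf s\cup\mathsf d\cup\mathsf f)^\sim,\quad(\mathsf m\cup\mathsf o)^\sim,\quad \mathsf b^\sim .$$

### 2.4 Bi-Closure and Bipath-Consistency

Throughout, $\mathcal N_{top}=\{v_i\theta_{ij}v_j\}$ is an RCC8 network and $\mathcal N_{dir}=\{v_i\delta_{ij}v_j\}$ is an ERA network on the same $n$ variables. Their union is the *joint network* $\mathcal N_{top}\uplus\mathcal N_{dir}$.

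Let $\mathrm{ERA}(\theta)$ be the least ERA relation containing $\theta$, and $\mathrm{RCC}(\delta)$ the least RCC8 relation containing $\delta$. The *bi-closure* $\overline{\mathcal N}_{top}\uplus\overline{\mathcal N}_{dir}$ has the constraints
$$\theta_{ij}\cap\mathrm{RCC}(\delta_{ij})\qquad\text{and}\qquad\delta_{ij}\cap\mathrm{ERA}(\theta_{ij}).$$
Both contain $\theta_{ij}\cap\delta_{ij}$, so the bi-closure is equivalent to the original joint network.

A joint network is *bipath-consistent* if it equals its bi-closure and both components are path-consistent. BIPATH-CONSISTENCY repeatedly takes bi-closures and replaces $\gamma_{ik}$ by $\gamma_{ik}\cap(\gamma_{ij}\circ_w\gamma_{jk})$ in each component. If a constraint becomes empty, the input is unsatisfiable. Otherwise the output is an equivalent bipath-consistent refinement of the input.

## 3 Forced Topological Relations

A constraint $\theta$ *forces* a relation $R$ if $\theta\subseteq R$. We shall satisfy constraints by making true only what they force.

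**Definition 3.1.** A pair of regions $(a,b)$ *fits* an RCC8 relation $\theta$ if
$$(a,b)\in R\iff\theta\subseteq R\qquad\text{for each } R\in\{\mathbf C,\mathbf O,\mathbf P,\mathbf{NTPP},\mathbf P^\sim,\mathbf{NTPP}^\sim\}.$$

**Lemma 3.1.** *Let $\theta\in\widehat{\mathcal H}_8$. If $(a,b)$ fits a nonempty RCC8 relation $\theta'\subseteq\theta$, then $(a,b)\in\theta$.*

*Proof.* We show that the basic relation $\beta$ of $(a,b)$ is contained in $\theta$. Up to converses, the cases are as follows.

- If $\beta=\mathbf{DC}$, then $\theta'\not\subseteq\mathbf C$, so $\beta\subseteq\theta'$.
- If $\beta=\mathbf{EC}$, then $\theta'\subseteq\mathbf C$ and $\theta'\not\subseteq\mathbf O$, so $\beta\subseteq\theta'$.
- If $\beta$ is $\mathbf{EQ}$ or $\mathbf{NTPP}$, then $\theta'\subseteq\beta$, so $\theta'=\beta$.
- If $\beta=\mathbf{PO}$, then $\theta'$ lies in $\mathbf O$ but in neither $\mathbf P$ nor $\mathbf P^\sim$. So $\theta'$ contains $\beta$ or meets both $\mathbf{PP}$ and $\mathbf{PP}^\sim$. In the latter case apply (H1) to $\theta$.
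- If $\beta=\mathbf{TPP}$, then $\theta'$ lies in $\mathbf P$ and is neither $\mathbf{EQ}$ nor $\mathbf{NTPP}$. So $\theta'$ contains $\beta$ or equals $\mathbf{NTPP}\cup\mathbf{EQ}$. In the latter case apply (H2) to $\theta$. □

Given $\mathcal N_{top}$, write
$$i\,C\,j,\qquad i\,O\,j,\qquad i\preceq j,\qquad i\ll j$$
when $\theta_{ij}$ forces $\mathbf C$, $\mathbf O$, $\mathbf P$, $\mathbf{NTPP}$, respectively. Each implies those to its left. The relations $C$ and $O$ are symmetric. Since $\theta_{ii}=\mathbf{EQ}$, the first three are reflexive and $\ll$ is irreflexive.

The next lemma is all we need from path-consistency.

**Lemma 3.2.** *If $\mathcal N_{top}$ is path-consistent, then the following rules hold.*

- **(R1)** *$i\,R\,j\preceq k$ implies $i\,R\,k$, for each $R\in\{C,O,\preceq,\ll\}$.*
- **(R2)** *$i\preceq j\ll k$ implies $i\ll k$.*
- **(R3)** *$i\,C\,j\ll k$ implies $i\,O\,k$.*

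*Proof.* The corresponding rules hold for regions. This is immediate for (R1) and (R2). For (R3), if $a$ meets $b\subseteq c^\circ$, then the open set $c^\circ$ meets the closure of $a^\circ$, and so meets $a^\circ$. In each rule, therefore, the RCC8 relation in the conclusion contains $\theta_{ij}\circ\theta_{jk}$. Hence it contains $\theta_{ij}\circ_w\theta_{jk}$, and thus $\theta_{ik}$. □

## 4 Combining Topological and Directional Constraints

We first find rectangles that satisfy the directional constraints, and then fill them with regions that satisfy the topological ones.

### 4.1 Compatible Rectangles

The following notion relaxes [9, Definition 6.1] and extends it to non-basic networks.

**Definition 4.1.** Rectangles $r_1,\dots,r_n$ are *compatible* with $\mathcal N_{top}$ if, for all $i,j$,
$$i\,C\,j\Rightarrow r_i^\circ\cap r_j^\circ\neq\varnothing,\qquad i\preceq j\Rightarrow r_i\subseteq r_j,\qquad i\ll j\Rightarrow r_i\subseteq r_j^\circ .$$

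**Lemma 4.1.** *Let $\mathcal N_{top}$ be an RCC8 network and $\mathcal N_{dir}$ a DIR49 network. If $\overline{\mathcal N}_{dir}$ is satisfiable, then $\mathcal N_{dir}$ has a solution by rectangles compatible with $\mathcal N_{top}$.*

*Proof.* Let $q_1,\dots,q_n$ be the minimum bounding rectangles of a solution of $\overline{\mathcal N}_{dir}$, and let $R$ be $\mathbf C$, $\mathbf P$ or $\mathbf{NTPP}$. The condition $\mathsf{MBR}(a)\,R\,\mathsf{MBR}(b)$ depends only on the order of endpoints, so it defines an ERA relation. This relation contains $R$. (For $\mathbf{NTPP}$, note that if $a\subseteq b^\circ$, then $b$ extends beyond the compact set $a$ in all four directions.) So it contains $\mathrm{ERA}(\theta_{ij})$ whenever $\theta_{ij}\subseteq R$, and in that case $q_i\,R\,q_j$.

It remains to make intersecting rectangles overlap. Take $\eta>0$ smaller than every nonzero distance between endpoints of the projections of the $q_i$ on the same axis, and put
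$$r_i=q_i+[0,\eta]^2 .$$
This adds $\eta$ to the right endpoint of every projection. Only one kind of comparison changes: a right endpoint that equalled a left endpoint now exceeds it. So $\mathsf m$ becomes $\mathsf o$, $\mathsf m^\sim$ becomes $\mathsf o^\sim$, and all other interval relations are unchanged. Hence DIR49 relations, inclusions and interior inclusions are preserved. Finally, if $x\in q_i\cap q_j$, then $r_i\cap r_j$ contains the square $x+[0,\eta]^2$. □

The next theorem places no restriction on the relations in the network.

**Theorem 4.1.** *Let $\mathcal N_{top}$ be a path-consistent RCC8 network, and let $r_1,\dots,r_n$ be rectangles compatible with it. Then there are regions $a_1,\dots,a_n$ such that $\mathsf{MBR}(a_j)=r_j$ and $(a_j,a_k)$ fits $\theta_{jk}$ for all $j,k$.*

*Proof.* We first give each variable a *seed*, which accounts for contact and overlap. Each region then collects the seeds of its forced parts, thickened where necessary.

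*The seeds.* Choose distinct points: one on each side of each $r_i$, and one in $r_i^\circ\cap r_l^\circ$ for each two-element set $\{i,l\}$ with $i\,C\,l$. This is possible because each point is chosen from an infinite set. Centre pairwise disjoint closed disks at these points, with the disk of $\{i,l\}$ inside $r_i\cap r_l$. Distribute them among sets $s_1,\dots,s_n$ as follows.

- For a disk $D$ chosen for a side of $r_i$, give $D\cap r_i$ to $s_i$.
- If $i\,O\,l$, give the disk of $\{i,l\}$ to both $s_i$ and $s_l$.
- Otherwise, split the disk of $\{i,l\}$ along a diameter, called a *cut*. Give one closed half to $s_i$ and the other to $s_l$.

Each $s_i$ is a region with $\mathsf{MBR}(s_i)=r_i$. Let $p_i$ be the point chosen on the left side of $r_i$. Since the disks are disjoint, we have:

- **(S1)** $s_i$ meets $s_l$ if and only if $i\,C\,l$.
- **(S2)** If $i\,O\,l$, then $s_i^\circ$ meets $s_l^\circ$. Otherwise $s_i\cap s_l$ is empty or a cut.
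- **(S3)** $p_i$ lies in $s_i\setminus s_i^\circ$ and in no other seed.

*The regions.* Choose $\varepsilon>0$ so that $2n\varepsilon$ is less than each of the following positive distances:

- between two disjoint seeds;
- from $p_j$ to $s_i$, for $i\ne j$;
- from $r_i$ to the complement of $r_j$, for $i\ll j$.

For a region $s$ and $\rho\geq0$, let $s[\rho]$ be the set of points at distance at most $\rho$ from $s$. It is a region, being either $s$ itself or a compact union of closed disks. Define
$$a_j=\bigcup_{i\preceq j}s_i[\rho_{ij}],\qquad\text{where}\quad \rho_{ij}=\varepsilon\cdot\bigl|\{m: i\ll m\preceq j\}\bigr|. \tag{1}$$
We have $\rho_{ij}\le n\varepsilon$, and by (R1),
$$\rho_{ij}>0\ \Rightarrow\ i\ll j. \tag{2}$$
Each term of the union lies in $r_j$. If $\rho_{ij}=0$, this holds because $s_i\subseteq r_i\subseteq r_j$. Otherwise it follows from (2) and the choice of $\varepsilon$. Thus $a_j$ is a region with $s_j\subseteq a_j\subseteq r_j$, and so $\mathsf{MBR}(a_j)=r_j$.

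Since $\theta_{kj}=\theta_{jk}^\sim$, it suffices to check Definition 3.1 for $\mathbf C$, $\mathbf O$, $\mathbf P$ and $\mathbf{NTPP}$.

*Forced relations hold.* For $\mathbf C$ and $\mathbf O$, this follows from (S1) and (S2).

Suppose $j\preceq k$, and let $i\preceq j$. By (R1), $i\preceq k$, and every $m$ counted in $\rho_{ij}$ is counted in $\rho_{ik}$. So $s_i[\rho_{ij}]\subseteq s_i[\rho_{ik}]\subseteq a_k$, which gives $a_j\subseteq a_k$.

Suppose further that $j\ll k$. Then $m=k$ is counted in $\rho_{ik}$, by (R2). It is not counted in $\rho_{ij}$, because $j\ll k\preceq j$ would give $j\ll j$. So $\rho_{ij}<\rho_{ik}$, and $s_i[\rho_{ij}]$ lies in the interior of $s_i[\rho_{ik}]$. This gives $a_j\subseteq a_k^\circ$.

*Inclusions that hold are forced.* Suppose $a_j\subseteq a_k$, so that $p_j\in a_k$. By the choice of $\varepsilon$, the closed sets $s_i[\rho_{ik}]$ with $i\neq j$ miss $p_j$. Hence $j\preceq k$, and $a_k$ coincides with $s_j[\rho_{jk}]$ near $p_j$. If $a_j\subseteq a_k^\circ$, then $p_j$ is an interior point of $s_j[\rho_{jk}]$. So $\rho_{jk}>0$ by (S3), and $j\ll k$ by (2).

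*Contacts and overlaps that hold are forced.* Suppose $x\in a_j\cap a_k$, say
$$x\in s_i[\rho_{ij}]\cap s_l[\rho_{lk}],\qquad i\preceq j,\quad l\preceq k .$$
The seeds $s_i$ and $s_l$ are at distance at most $2n\varepsilon$, so they meet, and $i\,C\,l$ by (S1). Symmetry and (R1) give $j\,C\,k$.

If $a_j^\circ$ meets $a_k^\circ$, we may choose $x$ outside the finitely many cuts. If $\rho_{lk}>0$, then $i\,C\,l\ll k$, so $i\,O\,k$ by (R3). If $\rho_{ij}>0$, then likewise $l\,O\,j$. If both radii are zero, then $x\in s_i\cap s_l$, so $i\,O\,l$ by (S2). In each case, symmetry and (R1) give $j\,O\,k$. □

### 4.2 Separating $\widehat{\mathcal H}_8$ from DIR49

Both forms of the separation theorem now follow from one argument.

**Theorem 4.2** (Li and Cohn [9, Theorems 6.3 and 6.4]). *Let $\mathcal N_{top}$ be a network over $\widehat{\mathcal H}_8$ and $\mathcal N_{dir}$ a DIR49 network.*

*(a) Suppose $\mathcal N_{top}$ is path-consistent. Then $\mathcal N_{top}\uplus\mathcal N_{dir}$ is satisfiable if and only if each of $\overline{\mathcal N}_{top}$ and $\overline{\mathcal N}_{dir}$ is.*

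*(b) Suppose $\mathcal N'_{top}\uplus\mathcal N'_{dir}$ is an equivalent bipath-consistent refinement of $\mathcal N_{top}\uplus\mathcal N_{dir}$, such as the output of* BIPATH-CONSISTENCY. *Then $\mathcal N_{top}\uplus\mathcal N_{dir}$ is satisfiable if and only if each of $\mathcal N'_{top}$ and $\mathcal N'_{dir}$ is.*

*Proof.* In both parts, "only if" holds because the two joint networks are equivalent.

For the converse, in (a) put $\mathcal N'_{top}=\mathcal N_{top}$ and $\mathcal N'_{dir}=\overline{\mathcal N}_{dir}$. Then in both parts $\mathcal N'_{top}$ is path-consistent, $\mathcal N'_{dir}$ is satisfiable, and their constraints satisfy
$$\theta'_{ij}\subseteq\theta_{ij},\qquad \delta'_{ij}\subseteq\delta_{ij}\cap\mathrm{ERA}(\theta'_{ij}).$$
By the second inclusion, Lemma 4.1 applies to $\mathcal N'_{top}$ and $\mathcal N_{dir}$. It gives rectangles $r_i$ that solve $\mathcal N_{dir}$ and are compatible with $\mathcal N'_{top}$. Theorem 4.1 gives regions $a_i$ such that $\mathsf{MBR}(a_i)=r_i$ and $(a_i,a_j)$ fits $\theta'_{ij}$. These regions solve $\mathcal N_{dir}$ because their bounding rectangles do, and they solve $\mathcal N_{top}$ by Lemma 3.1. □

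*Remark* 4.1. The statement of [9, Theorem 6.4] leaves the word "refinement" implicit, and its proof uses $\theta'_{ij}\subseteq\theta_{ij}$ and $\delta'_{ij}\subseteq\delta_{ij}$. Equivalence alone would not suffice. All unsatisfiable networks on the same variables are equivalent, and [9, Example 4.1] is an unsatisfiable bipath-consistent network with satisfiable components.

## 5 Further Discussions

The proof of the separation theorem is now complete. This section records what the argument gives for other classes of constraints.

### 5.1 Beyond $\widehat{\mathcal H}_8$

Li and Cohn note that separation also holds for Renz's class $\mathcal Q_8$ [9, Section 7.1]. This class consists of the relations $\theta$ satisfying (H1) and

- **(Q)** If $\mathbf{EQ}\subseteq\theta$ and $\theta$ meets $\mathbf{PP}\cup\mathbf{PP}^\sim$, then $\mathbf{PO}\subseteq\theta$.

It is closed under converse, intersection and weak composition [13].

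**Corollary 5.1.** *Theorem 4.2(a) holds with $\mathcal Q_8$ in place of $\widehat{\mathcal H}_8$. So does Theorem 4.2(b) whenever $\mathcal N'_{top}$ is over $\mathcal Q_8$, which is the case for the output of* BIPATH-CONSISTENCY.

*Proof.* Condition (H2) was used only in Lemma 3.1, when $\theta'$ is $\mathbf{NTPP}\cup\mathbf{EQ}$ or its converse. Neither relation is in $\mathcal Q_8$. So the proof of Theorem 4.2 applies when $\mathcal N_{top}$ and $\mathcal N'_{top}$ are over $\mathcal Q_8$.

To see that the algorithm stays in $\mathcal Q_8$, it suffices by the closure properties to show that $\mathrm{RCC}(\delta)\in\mathcal Q_8$ for every ERA relation $\delta$. If the bounding rectangles of some pair in $\delta$ share an interior point, then Theorem 4.1, applied to $\{v_1\mathbf{PO}v_2\}$, gives $\mathbf{PO}\subseteq\mathrm{RCC}(\delta)$. Otherwise $\mathrm{RCC}(\delta)\subseteq\mathbf{DC}\cup\mathbf{EC}$. In either case (H1) and (Q) hold. □

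### 5.2 Beyond DIR49

DIR49 was used only in Lemma 4.1, where we needed its relations to survive the change of $\mathsf m$ to $\mathsf o$ and of $\mathsf m^\sim$ to $\mathsf o^\sim$. There is no need to merge $\mathsf s$, $\mathsf d$ and $\mathsf f$. Theorem 4.2 and Corollary 5.1 therefore hold, with the same proofs, for the finer algebra generated by the 121 products of $\mathsf b$, $\mathsf m\cup\mathsf o$, $\mathsf s$, $\mathsf d$, $\mathsf f$, $\mathsf{eq}$ and their converses. They fail for the whole of ERA, by [9, Example 4.1].

## 6 Related Work

Gerevini and Renz [5] introduced bipath-consistency to combine topology with size. Li [8] obtained separation theorems for a small direction calculus, and Li and Cohn [9] treated DIR49. The table lists the ingredients of their proof and what replaces each one here.

| In [9] | In this paper |
|---|---|
| Tables of the interaction between RCC8 and ERA, in both directions (Section 5) | $\mathsf{MBR}$ preserves $\mathbf C$, $\mathbf P$ and $\mathbf{NTPP}$ |
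| Renz's machine-verified refinement theorem [13] (Lemma 6.2) | Lemmas 3.1 and 3.2 |
| A case analysis showing that this refinement survives bi-closure (Appendix C) | Not needed |
| Removal of $\mathsf m,\mathsf s,\mathsf f$, using a check of interval triangles and the completeness of path-consistency for basic interval networks (Appendix A) | $r_i=q_i+[0,\eta]^2$ |
| A four-stage construction for basic networks, with inductively defined levels (Appendix B) | Seeds and formula (1), verified in full |

Several ideas in our proof come from these works. The plan of finding compatible rectangles and then filling them is Li and Cohn's, as is the replacement of $\mathsf m$ by $\mathsf o$. Witnessing relations by small disks and half-disks, with radii that grow along $\mathbf{NTPP}$-chains, follows [9, Appendix B], which builds on the realizations of Renz [12] and Li [7]. Making only forced facts true is the least-model principle for Horn clauses, and Renz and Nebel [14] found $\widehat{\mathcal H}_8$ through a Horn encoding. For a nonempty relation in $\widehat{\mathcal H}_8$ or $\mathcal Q_8$, the basic relation of a fitting pair is the one selected by Renz's refinement [13].

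Our contribution is to run the construction directly on a non-basic network, so that one verification establishes both the refinement and its realization, and to treat the directional part by a uniform enlargement.

Later work considers broader settings. Liu, Li and Renz [10] and Cohn, Li, Liu and Renz [4] studied the complexity of combining RCC8 with the full Rectangle Algebra and with the cardinal direction calculus. The latter paper shows that these problems are in NP under two interpretations of connectedness. Cohen-Solal, Niveau and Bouzid [3] give general conditions under which combined calculi are tractable, and use them to recover the results on topology and size. Our proof does not depend on these results.

## 7 Conclusion and Future Work

We have proved from the definitions that bipath-consistency separates $\widehat{\mathcal H}_8$ from DIR49. Path-consistency supplies three rules on forced relations, and these rules suffice to realize exactly the forced relations inside any compatible rectangles. The conditions defining $\widehat{\mathcal H}_8$ make the resulting regions a solution.

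The argument covers $\mathcal Q_8$ but not the third maximal tractable subclass $\mathcal C_8$. That class contains $\mathbf{NTPP}\cup\mathbf{EQ}$, and a pair that fits this relation is in $\mathbf{TPP}$. The question in [9] of whether bipath-consistency separates $\mathcal C_8$ from DIR49 is not settled here.
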